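# The volume of the minimal complete class in binomial prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka determined the minimal complete class for one-step ahead prediction from a single Bernoulli trial. It fills one half of the square of all decisions. We ask what fraction of all decisions is admissible when $N$ trials are observed, and show that it is
$$\exp\Big\{-\frac{2\pi}{3\sqrt3}N^{3/2}+\frac N2\log(2\pi e)+o(N)\Big\}.$$
We also find the limit shape of a uniformly chosen admissible decision. Its Kullback–Leibler risk grows like $\sqrt N$ at every parameter value other than $0$, $1/2$ and $1$, whereas a decision chosen uniformly without restriction has expected risk at most one.

## 1 Introduction

Tanaka (2014) gave an explicit example of the latent information prior of Komaki (2011), for predicting one Bernoulli trial from another. His first step was to identify decisions with points of the unit square, and to show that the admissible ones form a triangle, up to a null set. Thus exactly half of all decisions are admissible. We ask what becomes of this fraction when $N$ trials are observed, and what a typical admissible decision looks like.

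Let $x$ be the number of successes in $N$ independent trials with success probability $\theta\in[0,1]$. A decision is a point $\delta=(\delta_0,\dots,\delta_N)$ of the cube $[0,1]^{N+1}$, where $\delta_x$ is the probability assigned to a success in the next trial. Its Kullback–Leibler risk is
$$R_\delta(\theta)=-S(\theta)-\sum_{x=0}^N\binom Nx\theta^x(1-\theta)^{N-x}\{\theta\log\delta_x+(1-\theta)\log(1-\delta_x)\},\tag{1}$$
where $S$ is the binary entropy and $0\log0=0$. The cube is compact and the risk is lower semicontinuous in $\delta$, so the admissible decisions form the minimal complete class. We denote this class by $\mathcal A_N$ and its Lebesgue measure by $V_N$. Tanaka's theorem gives $V_1=1/2$.

For squared error, the admissible binomial estimators were characterized by Johnson (1971); see Brown (1981) for general finite sample spaces. Skibinsky and Rukhin (1989) obtained an admissibility criterion by recovering the moments of the prior from the estimator. Bayes decisions are monotone in $x$, which gives $V_N\le1/(N+1)!$. We know of no earlier determination of the order of $\log V_N$.

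The closest quantitative results concern the space of the first $N+1$ moments of a prior. Karlin and Shapley (1953) computed its volume, which is $2^{-N^2+o(N^2)}$. Chang, Kemperman and Studden (1993) showed that the initial coordinates of a uniform point of it approach the moments of the arcsine law, which is the Jeffreys prior. The map from moments to decisions distorts volume strongly, and both answers turn out to be different for decisions.

Our proof starts from the change of variables of Karlin and Shapley and leads to a one-dimensional gas with logarithmic repulsion. Two ideas are borrowed from the theory of such gases: convexity in the gaps between particles, and cutting a configuration where its boundary energy is small (Sandier and Serfaty, 2015; Leblé and Serfaty, 2017).

## 2 Result

### 2.1 Minimal complete class

Put $n=N+1$. For $\delta\in(0,1)^n$ let
$$t_k=\log\frac{\delta_{k-1}}{1-\delta_{k-1}},\qquad1\le k\le n.$$
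Let $m=(m_0,\dots,m_n)$ be a positive vector with $m_k/m_{k-1}=e^{t_k}$. It is determined up to a factor. Write $e_k(\theta)=\theta^k(1-\theta)^{n-k}$. Let $\mathcal K_n$ be the convex cone of the vectors $(\int e_k\,d\mu)_{k=0}^n$, where $\mu$ is a finite measure on $[0,1]$.

The following criterion is in essence contained in the works cited above. We include a short proof for our loss.

**Theorem 1.** A decision $\delta\in(0,1)^n$ is admissible if and only if $m\in\mathcal K_n$.

*Proof.* Suppose that $m_k=\int e_k\,d\mu$. Up to a constant, $\int R_{\delta'}\,d\mu$ equals
$$-\sum_x\binom Nx\{m_{x+1}\log\delta'_x+m_x\log(1-\delta'_x)\}.$$
Its unique minimizer is $\delta'=\delta$, so $\delta$ is admissible.

Suppose that $m\notin\mathcal K_n$. Then the line $\mathbf Rm$ misses the compact convex hull of the curve $(e_k(\theta))_k$. Hence there is a vector $a\perp m$ with $\sum_ka_ke_k(\theta)<0$ on $[0,1]$. Now
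$$\frac{\partial R_\delta(\theta)}{\partial t_{x+1}}=\binom Nx\{\delta_xe_x(\theta)-(1-\delta_x)e_{x+1}(\theta)\}.$$
The $n$ coefficient vectors on the right are linearly independent and orthogonal to $m$, so $a$ lies in their span. A small step in the corresponding direction lowers the risk for all $\theta$. ∎

We use two consequences for admissible decisions in the open cube. First, $t_1\le\dots\le t_n$ by the Cauchy–Schwarz inequality. Second, deleting the last coordinate preserves admissibility, as we see by replacing $\mu$ with $(1-\theta)\mu$. In particular, $V_{N+1}\le V_N$.

**Remark 1.** The same proof applies to squared error, because the Bayes decisions are the same and the partial derivatives change only by positive factors. Theorems 2 and 3 therefore hold for that loss too.

### 2.2 Volume of the minimal complete class

**Theorem 2.** As $N\to\infty$,
$$\log V_N=-\frac{2\pi}{3\sqrt3}N^{3/2}+\frac N2\log(2\pi e)+o(N).$$

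Since $V_N$ is monotone, we may assume that $N=2p-2$ with $p$ even. We first compare $V_N$ with a more convenient integral $U$. Below, $C$ and $c$ denote positive constants that may change from line to line.

The boundary of $\mathcal K_n$ is a null set. Since $n=2p-1$, its interior points correspond bijectively to measures with exactly $p$ atoms, all in $(0,1)$. This is the lower principal representation (Karlin and Studden, 1966, Chapter II). Let $u_1<\dots<u_p$ be the log-odds of the atoms. Then
$$m_k=\sum_{i=1}^pe^{L_i(k)},\qquad L_i(k)=v_i+ku_i,$$
for some $v\in\mathbf R^p$. We fix the free factor in $m$ by $v_1=0$ and write $dv=dv_2\cdots dv_p$. The confluent Vandermonde determinant gives
$$dt=\prod_{i<j}(1-e^{u_i-u_j})^4\ \prod_{i=1}^pe^{2v_i+(4i-3)u_i}\ \prod_{k=0}^nm_k^{-1}\ du\,dv.\tag{2}$$

Let $f(t)=e^t/(1+e^t)^2$. Lebesgue measure on $\mathcal A_N$ is $\prod_kf(t_k)\,dt=\chi\,dQ$, where
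$$dQ=f(t_p)\frac{m_{p-1}m_p}{m_0m_n}\,dt,\qquad\chi=\prod_{k<p}(1+e^{t_k})^{-2}\prod_{k>p}(1+e^{-t_k})^{-2}\le1.$$
Let $U$ be the total mass of $Q$ on $\mathcal A_N$. Then $V_N\le U$.

After (2) is inserted in $dQ$, the indices of the $m_k$ left in the denominator are
$$(k_1,\dots,k_{2p})=(0,0,1,\dots,p-2,\ p+1,\dots,n-1,n,n).$$
Attach the index $k_a$ to the atom $i(a)=\lceil a/2\rceil$, and put
$$T_a=m_{k_a}e^{-L_{i(a)}(k_a)}\ge1.$$
Let $g_h=u_{h+1}-u_h$, $1\le h<p$, be the gaps. For an integer interval $I\subset[1,p-1]$ write $g_I=\sum_{h\in I}g_h$. Finally, put $\tau(h)=\min(h,p-h)$ and $K(z)=-\log(1-e^{-z})$.

The numbers $4i-3-k_{2i-1}-k_{2i}$ are $1,2,\dots,2,-2,\dots,-2,-1$, with partial sums $2\tau(h)-1$ for $h<p$. A common translation of the $u_i$ translates $t_p$ and leaves $g$ and the $T_a$ unchanged. Hence
$$dQ=f(t_p)\,e^{-H(g)}\prod_aT_a^{-1}\,dt_p\,dg\,dv,\qquad H(g)=\sum_h(2\tau(h)-1)g_h+4\sum_IK(g_I).\tag{3}$$
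It follows that
$$U=\int e^{-H(g)}W(g)\,dg,\qquad W(g)=\int\prod_aT_a^{-1}\,dv.$$

We shall expand $H$ around the spacing
$$\gamma(h)=\gamma_h=\frac{\pi}{\sqrt{3\tau(h)}},$$
which is a convex function of real $h\in(0,p)$. Put $y_h=g_h/\gamma_h$ and
$$\Lambda=\sum_{h=1}^{p-1}\frac{4\pi^2}{3\gamma_h}=\frac{2\pi}{3\sqrt3}N^{3/2}+O(\sqrt N).\tag{4}$$
For an interval $I$ with $|I|$ elements and midpoint $h_I$, put
$$z_I=|I|\gamma(h_I),\qquad D_I=K(g_I)-K(z_I)-K'(z_I)(g_I-z_I).$$
Since $K$ is convex, $D_I\ge0$.

**Lemma 1.** We have
$$\sum_h(2\tau(h)-1)\gamma_h+4\sum_IK(z_I)=\Lambda+2\sum_h\log\frac{\gamma_h}{2\pi}+O(\sqrt p).\tag{5}$$
There are also constants $h_0$ and $C_0$ such that, for all $g$,
$$H(g)\ge\Lambda+\sum_h\Big\{2\log\frac{\gamma_h}{2\pi}-2+q_hy_h\Big\}+4\sum_{I\in\mathcal I}D_I-C\sqrt p.\tag{6}$$
Here $q_h=\max(7/4,\,2-C_0\gamma_h)$, and $\mathcal I$ is the family of intervals on which $\tau>h_0$.

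*Proof.* Put $J(z)=z/(e^z-1)$. The transformation formula of Dedekind's eta function (Apostol, 1990, Chapter 3) and its derivative give, for $0<\gamma\le2$,
$$\sum_{r\ge1}K(r\gamma)=\frac{\pi^2}{6\gamma}+\frac12\log\frac\gamma{2\pi}+O(\gamma),\qquad\sum_{r\ge1}J(r\gamma)=\frac{\pi^2}{6\gamma}-\frac12+O(\gamma).\tag{7}$$

Let $F$ be $K$ or $J$. Both are positive, decreasing and integrable, with exponential decay. For fixed $r$, the function $h\mapsto F(r\gamma(h))$ is unimodal. The midpoints of the intervals of length $r$ in $\mathcal I$ fill a grid of mesh one in $(0,p)$, except for $O(r)$ points at which $r\gamma\ge c\sqrt r$. Replacing these midpoints by $1,\dots,p-1$ therefore changes the sum by at most $CF(r\gamma(p/2))+CrF(c\sqrt r)$. Summing over $r$ gives
$$\sum_{I\in\mathcal I}F(z_I)=\sum_h\sum_{r\ge1}F(r\gamma_h)+O(\sqrt p).\tag{8}$$
The same holds for the sum over all $I$. Since $2\tau(h)=2\pi^2/(3\gamma_h^2)$ and $\sum_h\gamma_h=O(\sqrt p)$, we obtain (5).

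For (6), discard the terms $K(g_I)$ with $I\notin\mathcal I$, and write the others as
$$K(g_I)=K(z_I)+J(z_I)-\frac{g_I}{e^{z_I}-1}+D_I.$$
The constant terms are given by (7) and (8). It remains to show that
$$(2\tau(h)-1-P_h)\gamma_h\ge q_h,\qquad\text{where }P_h=4\sum_{I\in\mathcal I,\ I\ni h}\frac1{e^{z_I}-1}.$$

By symmetry let $h\le p/2$. An interval of length $r$ contributes at most $4\lambda_r(h_I)$, where $\lambda_r(s)=1/(e^{\pi r/\sqrt{3s}}-1)$. The lengths $r>h$ contribute at most $4\sum_rr\lambda_r(2r)=O(1)$.

For $r\le h$, the $r$ possible midpoints are symmetric about $h$ and lie in $[h/2,3h/2]$. On that interval,
$$|\lambda_r''|\le Ch^{-3/2}r^{-1}e^{-cr/\sqrt h}.$$
The first-order Taylor terms cancel, so by (7),
$$P_h\le4\sum_rr\lambda_r(h)+Ch^{-3/2}\sum_rr^2e^{-cr/\sqrt h}+C\le2h-\frac2{\gamma_h}+C.$$
This gives the bound $2-C_0\gamma_h$, with $C_0$ independent of $h_0$. Choose $h_0$ so that $C_0\gamma_h\le1/4$ when $\tau(h)>h_0$. When $\tau(h)\le h_0$, we have $P_h=0$ and $(2\tau(h)-1)\gamma_h\ge\pi/\sqrt3>7/4$. ∎

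The next lemma integrates out the weights of the atoms.

**Lemma 2.** For $\eta>0$,
$$\int\prod_aT_a^{-\eta}\,dv\le\prod_h(2/\eta+3g_h).\tag{9}$$
Moreover, with error terms that do not depend on $g$ or $h$,
$$\log W(g)\le\sum_h\Big\{\log\frac{e\gamma_h}{4\pi}+(1+o(1))y_h\Big\}+o(p).\tag{10}$$

*Proof.* Use the variables $\beta_h=(L_{h+1}-L_h)(k_{2h})$, for which $dv=d\beta$. Since $0\le k_{2h+1}-k_{2h}\le3$,
$$T_{2h}T_{2h+1}\ge(1+e^{\beta_h})(1+e^{-\beta_h-3g_h})\ge\exp\{\operatorname{dist}(\beta_h,[-3g_h,0])\}.\tag{11}$$
This proves (9).

For (10), let $b=\lfloor p^{1/10}\rfloor$. Call $b$ consecutive atoms a cell, and $\lfloor\sqrt p\rfloor$ consecutive cells a segment. Cover all but $O(p/\log^2p)$ atoms by disjoint segments, each lying on one side of $p/2$ and in the region $\tau\ge p/\log^2p$.

Fix a segment. On it $\gamma_h=(1+o(1))\gamma$, where $\gamma$ is the value at its first atom. Let $\nu_j\propto e^{-\gamma b^2j^2}$ be a probability distribution on $\mathbf Z$. Since $\gamma b^2\to0$, its variance is $(1+o(1))/(2\gamma b^2)$ and its entropy is $\frac12\log\{\pi e/(\gamma b^2)\}+o(1)$.

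Number the cells consecutively. Define a symmetric stochastic matrix by $\rho_{\alpha\alpha'}=\nu_{\alpha-\alpha'}$ for $\alpha\ne\alpha'$, with the remaining mass on the diagonal. Let $s_\alpha\ge0$ be the entropy of row $\alpha$. Except within $p^{1/3}$ rows of either end, it equals the entropy of $\nu$ up to $o(1)$. Hence the average of $2s_\alpha$ is at least $\log\{\pi e/(\gamma b^2)\}-o(1)$.

Put $M_\alpha(k)=\sum_{i\in\alpha}e^{L_i(k)}$, a log-convex function of real $k$. Let $\kappa_\alpha$ be the mean of the $2b$ indices $k_a$ attached to cell $\alpha$, so that $\kappa_{\alpha+1}-\kappa_\alpha=2b$. Put $\kappa'_\alpha=\sum_{\alpha'}\rho_{\alpha\alpha'}\kappa_{\alpha'}$. For $k_a$ attached to $\alpha$, Jensen's inequality gives
$$\log m_{k_a}\ge s_\alpha+\sum_{\alpha'}\rho_{\alpha\alpha'}\log M_{\alpha'}(k_a).$$
Summing over the segment and using log-convexity, we get
$$\sum_a\log m_{k_a}\ge2b\sum_\alpha\{s_\alpha+\log M_\alpha(\kappa'_\alpha)\}.$$
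Let $\alpha(i)$ be the cell of atom $i$, and put $\omega_i=e^{L_i(\kappa'_\alpha)}/M_\alpha(\kappa'_\alpha)$ with $\alpha=\alpha(i)$. Summation by parts yields
$$\prod_aT_a^{-1}\le\exp\Big\{\sum_hF_hg_h-2b\sum_\alpha s_\alpha\Big\}\prod_i\omega_i^2,\qquad F_h=\sum_{i\le h}(2\kappa'_{\alpha(i)}-k_{2i-1}-k_{2i}).\tag{12}$$
All indices here are restricted to the segment, and $F_h$ vanishes at its last atom.

If $h$ is the last atom of a cell $\alpha_0$, the symmetry of $\rho$ gives
$$F_h=4b^2\sum_{\alpha\le\alpha_0<\alpha'}\rho_{\alpha\alpha'}(\alpha'-\alpha)\le4b^2\sum_{j\ge1}j^2\nu_j=\frac{1+o(1)}\gamma.$$
Inside a cell, $F_h$ differs from the linear interpolation of its end values by $O(b^2)=o(1/\gamma)$. Thus $F_hg_h\le(1+o(1))y_h$ throughout the segment.

Now take $\eta=1/p$ and split the integrand of $W$ into its powers $1-\eta$ and $\eta$. Bound the first factor by (12) on the segments and by $T_a\ge1$ elsewhere. Bound the second by (11), used only for the $O(p/\log^2p)$ gaps that are not inside a cell. The integral then factorizes.

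Each gap not inside a cell contributes $2p+3g_h\le2pe^{3y_h/p}$. In a cell, $(\omega_i)$ ranges over the unit simplex and $d\beta=d\omega/\prod\omega_i$. The integral over the cell is therefore
$$\frac{\Gamma(2-2\eta)^b}{\Gamma(2b-2b\eta)}=\Big(\frac{e^2+o(1)}{4b^2}\Big)^b.$$
Multiplying by the entropy factor $\gamma b^2/(\pi e)$ per atom gives (10). ∎

We next examine the gaps on the smallest scale. Let $\psi(s)=s-1-\log s$. For $y\in(0,\infty)^b$, let $\bar y_I$ be the mean of $y$ over $I$, and put
$$E_b(y)=4\sum_{I\subset[1,b]}\psi(\bar y_I),\qquad A_b=\int e^{-\sum_hy_h-E_b(y)}\,dy,$$
where $I$ runs over integer intervals. We compare $E_b$ with an energy on a circle. When $\sum y_h=b$, put $w_0=0$, $w_j=y_1+\dots+y_j$ and
$$E_b^\circ(y)=-4\sum_{0\le i<j<b}\log\frac{\sin\{\pi(w_j-w_i)/b\}}{\sin\{\pi(j-i)/b\}}.$$
By Dyson (1962), the mean of $\prod_{i<j}|\zeta_i-\zeta_j|^4$ over $b$ independent uniform points of the unit circle is $(2b)!/2^b$. For equally spaced points the product is $b^{2b}$. Hence
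$$Z_b:=\int e^{-E_b^\circ}\,dw_1\cdots dw_{b-1}=\frac{(2b)!}{b!\,(2b)^b}=(2/e)^be^{O(1)}.\tag{13}$$

**Lemma 3.** If $\sum y_h=b$, then $E_b\le E_b^\circ\le E_b+C\Phi_b$, where
$$\Phi_b(y)=\sum_{i=1}^bi\log\frac{2b}i\,\{\psi(\bar y_{[1,i]})+\psi(\bar y_{(b-i,b]})\}.$$

*Proof.* Expand each term of $E_b^\circ$ to first order about $w_j=j$. The linear terms cancel, since $\sum_{i\ne j}\cot\{\pi(j-i)/b\}=0$. Write
$$-\log\sin\pi z=-\log z-\log(1-z)+G(z).$$
Then $G''(z)=\sum_{k\in\mathbf Z\setminus\{0,1\}}(z-k)^{-2}$ is positive and bounded on $[0,1]$. Collecting the remainders of the three parts gives
$$E_b^\circ=E_b+4\sum_{1\le i<j<b}\psi(\bar y_{[1,i]\cup(j,b]})+E',\qquad0\le E'\le\frac Cb\sum_i(w_i-i)^2.$$
The lower bound follows.

With $j'=b-j$, convexity bounds a term of the middle sum by
$$\frac{i\,\psi(\bar y_{[1,i]})+j'\,\psi(\bar y_{(j,b]})}{i+j'}.$$
These bounds sum to at most $\Phi_b$. Finally, $\psi(s)\ge(s-1)^2/\{2\max(1,s)\}$ gives $(w_i-i)^2\le2b\,i\,\psi(\bar y_{[1,i]})$, so $E'\le C\Phi_b$. ∎

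**Lemma 4.** $\lim_{b\to\infty}b^{-1}\log A_b\le\log(2/e^2)$.

*Proof.* Since $\psi\ge0$, we have $A_{b+b'}\le A_bA_{b'}$. The limit $\sigma$ therefore exists and equals the infimum. We may assume $\sigma>-2$.

Fix a small $\eta>0$, and choose $R$ with $\log A_R\le R(\sigma+\eta^5/2)$. Let $B\to\infty$. The constants $C$ below do not depend on $\eta$ or $R$. Give $y\in(0,\infty)^B$ the density $A_B^{-1}e^{-\sum y_h-E_B}$. Let $E^{>R}$ be the part of $E_B$ coming from intervals longer than $R$. Then
$$\mathbf E\,e^{E^{>R}}\le A_R^{\lfloor B/R\rfloor}/A_B\le e^{\eta^5B},\qquad\mathbf E\,e^{E_B}=1/A_B\le e^{2B}.$$
So, with probability at least $1/2$, we have $E^{>R}\le2\eta^5B$ and $E_B\le3B$.

Fix such a $y$. Choose a window $(i_0,i_1]$ with integer endpoints uniform in $[0,\eta B]$ and $[(1-\eta)B,B]$. Let $b$ be its length, $\tilde y$ the restriction of $y$ to it, and $s$ the mean of $\tilde y$. The average of $\psi(s)$ over windows is at most $CE^{>R}/(\eta B)^2\le C\eta^3/B$.

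The weights in $\Phi_b$ are at most $B$, and at most $R\log2B$ for intervals of length at most $R$. Hence the average of $\Phi_b(\tilde y)$ is at most
$$\frac C{\eta B}\{R\log(2B)\,E_B+B\,E^{>R}\}\le C\eta^4B.$$
Thus some window has both $(s-1)^2\le C\eta^3/B$ and $\Phi_b(\tilde y)\le C\eta^4B$.

We now rescale this window to total length $b$. We have
$$\psi(z/s)-\psi(z)=(1/s-1)(z-1)+\psi(1/s),$$
and $\lambda(z-1)\le\psi(z)+\lambda^2$ for $|\lambda|\le1/2$. Taking $\lambda=(1/s-1)/\eta$ gives
$$\psi(z/s)\le(1+\eta)\psi(z)+C\eta^2/B\qquad(z>0).$$
Apply this to every term of $E_b$ and $\Phi_b$. Lemma 3 then yields $E_b^\circ(\tilde y/s)\le E_B(y)+C\eta B$.

Finally we integrate, summing over the at most $B^2$ windows. The coordinates outside the window contribute at most one. Inside it, $\sum\tilde y_h=b+O(\sqrt B)$, and the passage to the variables $(s,\tilde y/s)$ has Jacobian $bs^{b-1}=e^{O(\sqrt B)}$. Therefore
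$$A_B\le e^{C\eta B}\max_{(1-2\eta)B\le b\le B}e^{-b}Z_b.$$
By (13), $\sigma\le\log(2/e^2)+C\eta$. Let $\eta\to0$. ∎

We can now evaluate $U$.

**Lemma 5.** $\log U=-\Lambda+p\log(2\pi e)+o(p)$.

*Proof. Upper bound.* Combine (6) and (10) with $dg=\prod\gamma_h\,dy$. The powers of $\gamma_h$ cancel, and
$$U\le e^{-\Lambda+o(p)}(\pi e^3)^p\int\exp\Big\{-\sum_h(q_h-1-o(1))y_h-4\sum_{I\in\mathcal I}D_I\Big\}dy.$$
Fix $b$, divide the gaps into blocks of length $b$, and discard $D_I$ unless $I$ lies in one block. The coefficient of each $y_h$ is at least $1/2$, so every block integral, including an incomplete last one, is at most $2^b$.

On blocks where $\tau\ge\sqrt p$, the coefficients tend to one. Also $D_I\to\psi(\bar y_I)$ there for fixed $y$, because $K(z)+\log z$ is smooth at $0$. Both limits are uniform over these blocks, so their integrals tend uniformly to $A_b$ by dominated convergence. Hence
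$$\limsup_{p\to\infty}p^{-1}(\log U+\Lambda)\le\log(\pi e^3)+b^{-1}\log A_b.$$
Let $b\to\infty$ and use Lemma 4.

*Lower bound.* We use Jensen's inequality in the form
$$\log U\ge\operatorname{Ent}(g)-\mathbf EH(g)+\mathbf E\log W(g),\tag{14}$$
where $g$ is a random vector with differential entropy $\operatorname{Ent}(g)$. We construct $g$ and then estimate the three terms.

Let $b=\lfloor p^{1/10}\rfloor$ and $M=b^{9/20}$. The density $e^{-E_b^\circ}/Z_b$ describes the gaps of the circular $\beta=4$ ensemble of $b$ points on a circle of length $b$. Najnudel and Virág (2021, Proposition 5) prove a rigidity bound for this ensemble. It implies, for every $\alpha>1/3$, that the largest difference between the length of an arc and its number of points is $O(b^\alpha)$ in probability. So the event
$$|w_j-w_i-(j-i)|\le M\qquad(0\le i<j\le b)$$
has probability at least $1/2$ for large $b$. Let $\nu$ be the law of the gaps conditioned on this event. The event is invariant under cyclic shifts of the gaps, so $\mathbf E_\nu w_j=j$. By Lemma 3,
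$$\operatorname{Ent}(\nu)\ge\mathbf E_\nu E_b^\circ+\log(Z_b/2)\ge\mathbf E_\nu E_b+\log(Z_b/2).$$

Fill the region $\tau\ge p/\log^2p$, up to $O(b)$ atoms, with consecutive blocks $[i_0,i_0+b]$ sharing endpoints. Call an atom free if it lies strictly inside a block, and pinned otherwise. There are $O(p/\log^2p)$ pinned atoms.

Define $g_h=\gamma_h+\xi_{h+1}-\xi_h$, with $\xi_1=0$. For the other pinned atoms, let $\xi_i$ be independent and uniform on $[-p^{-3},p^{-3}]$. In each block take an independent sample from $\nu$ and put
$$\xi_{i_0+j}=(1-1/b)\gamma_{i_0}(w_j-j),\qquad0<j<b.$$
All $\xi_i$ have mean zero. By (13),
$$\operatorname{Ent}(g)\ge\sum_h\log\frac{2\gamma_h}e+\sum_{\text{blocks}}\mathbf E_\nu E_b-o(p).\tag{15}$$

To estimate $H$, write $I=[i,j-1]$, $r=j-i$ and $s_I=1+(\xi_j-\xi_i)/z_I$. Within distance $2b$ of a free atom, $\gamma$ varies by a factor $1+o(1/b)$. There are three cases.

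1. Suppose $i$ and $j$ lie in one block. Then $s_I=1+\kappa(\bar y-1)+O(p^{-2})$, where $0<\kappa\le1-1/(2b)$ and $\bar y$ is the mean of the corresponding gaps of the sample from $\nu$. By convexity, $\psi(s_I)\le\psi(\bar y)+O(b^2p^{-4})$.

2. Suppose otherwise that both atoms are pinned. Then $\psi(s_I)=O(p^{-5})$.

3. For each $r$, at most $2p\min(1,r/b)$ pairs remain. They satisfy $|s_I-1|\le CM\log p/r$, so $s_I\ge1/2$ if $r>b$. If $r\le b$, the positivity of the gaps under $\nu$ gives $s_I\ge1/(2b)$. Thus $\psi(s_I)\le CM^2r^{-2}\log^3p$. The total over these pairs is $O(pM^2b^{-1}\log^4p)=o(p)$.

In all cases $s_I>0$, and in particular $g_h>0$. The convexity of $\gamma$ gives $\sum_{h\in I}\gamma_h\ge z_I$, and hence $g_I\ge z_Is_I$. Since $K$ decreases and $K''(z)\le z^{-2}$,
$$K(g_I)\le K(z_I)+K'(z_I)(\xi_j-\xi_i)+\psi(s_I).$$
The terms linear in $\xi$ have mean zero, so (5) gives
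$$\mathbf EH(g)\le\Lambda+2\sum_h\log\frac{\gamma_h}{2\pi}+\sum_{\text{blocks}}\mathbf E_\nu E_b+o(p).\tag{16}$$

To estimate $W$, choose $v^0$ so that $L_{h+1}(k_{2h})=L_h(k_{2h})$ for all $h$. Let $T_a^0=\sum_jA_{aj}$ be the corresponding value of $T_a$, where $A_{aj}$ is the term of atom $j$. Substitute $v_i=v_i^0+\log(\omega_i/\omega_1)$, with $\omega$ in the unit simplex. For $\omega$ with the Dirichlet$(2,\dots,2)$ law, Jensen's inequality gives
$$W(g)=\frac1{\Gamma(2p)}\mathbf E\prod_a\Big(\sum_jA_{aj}\omega_j\Big)^{-1}\ge\frac{p^{2p}}{\Gamma(2p)}\prod_a\frac1{T_a^0}.$$

Let $i=i(a)$. The numbers $k_{2h}$, $h<p$, increase in steps of at least two. Therefore
$$-\log A_{aj}\ge2\sum_{i'\text{ strictly between }i\text{ and }j}|u_j-u_{i'}|.$$
In particular, $T_a^0\le p$.

Suppose that $\tau(i)\ge p/\log^2p$. On each side of $i$, the right side above increases with $r=|j-i|$. It equals $(1+o(1))\gamma_ir^2$ for $p^{1/5}\le r\le p^{1/3}$, because the displacements $\xi$ in that range are $O(M\gamma_i)$. The terms with $r<p^{1/5}$ contribute $o(\gamma_i^{-1/2})$ to $T_a^0$, and those with $r>p^{1/3}$ contribute $o(1)$. Thus $T_a^0\le(1+o(1))\sqrt{\pi/\gamma_i}$. The remaining $O(p/\log^2p)$ atoms cost $o(p)$ in the logarithm, so
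$$\log W(g)\ge\sum_h\log\frac{e^2\gamma_h}{4\pi}-o(p).\tag{17}$$
Inserting (15)–(17) in (14) gives the lower bound. ∎

To return from $U$ to $V_N$, we must know where $Q$ is concentrated. Put
$$\varphi(s)=\operatorname{sgn}\big(s-\tfrac12\big)\frac\pi{\sqrt3}\Big(1-\sqrt{2\min(s,1-s)}\Big),\qquad X=4\sum_{I\in\mathcal I}D_I+\frac12\sum_a\log T_a.$$
Every term of $X$ is nonnegative.

**Lemma 6.**

(i) $\int e^X\,dQ\le e^{-\Lambda+O(p\log p)}$.

(ii) Along any sequence of decisions with $X=o(p^{3/2})$, we have $(t_k-t_p)/\sqrt N\to\varphi(s)$ whenever $k/N\to s\in(0,1)$.

*Proof.* Part (i) follows from (3), (6) and (9) with $\eta=1/2$.

For (ii), sort the intervals of $\mathcal I$ with length $r\in[\sqrt p,2\sqrt p]$ by $r$ and by the residue of the left endpoint modulo $r$. There are at least $cp$ classes, so one class has $\sum D_I=o(\sqrt p)$. Its intervals are consecutive and disjoint, and there are $O(\sqrt p)$ of them.

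Fix $\alpha>0$. On the region $\tau\ge\alpha p$, the numbers $z_I$ of this class stay in a compact subset of $(0,\infty)$. Strict convexity of $K$ gives $|g_I-z_I|\le\varepsilon+C_{\alpha,\varepsilon}D_I$ for every $\varepsilon>0$. Hence $\sum|g_I-z_I|=o(\sqrt p)$ on this region. The sums of the $z_I$ are Riemann sums for $\gamma$, and $u_i$ is increasing in $i$. So, for $i/p\to s\in(0,1)$,
$$u_i-u_{p/2}=\int_{p/2}^{sp}\gamma(h)\,dh+o(\sqrt p)=(\varphi(s)+o(1))\sqrt N.$$

Next, $\log m_k$ is convex in $k$. It lies above $L_{i(a)}(k)$, and exceeds it by $\log T_a\le2X$ at $k=k_a$. For $k_a<k<k_{a'}$ this gives
$$u_{i(a)}-\frac{2X}{k-k_a}\le t_k\le u_{i(a')}+\frac{2X}{k_{a'}-k}.$$
Take $k_a$ and $k_{a'}$ at distance about $\varepsilon p$ from $k$. Let $p\to\infty$ and then $\varepsilon\to0$. We get $t_k-u_{p/2}=(\varphi(s)+o(1))\sqrt N$. Since $\varphi(1/2)=0$, (ii) follows. ∎

*Proof of Theorem 2.* By (3), $t_p$ has density $f$ under $Q/U$. By Lemmas 5 and 6(i), $Q(X>p^{5/4})=o(U)$. So the set
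$$\mathcal G=\{X\le p^{5/4},\ |t_p|\le1\}$$
has $Q(\mathcal G)\ge cU$.

On $\mathcal G$, every factor of $\chi$ is at least $(1+e)^{-2}$, because $t_k$ is monotone. For fixed $\varepsilon>0$, Lemma 6(ii) and monotonicity show that the factors with $|k-p|>\varepsilon p$ tend to one uniformly on $\mathcal G$. Hence $\log\chi=o(p)$ uniformly on $\mathcal G$, and
$$Ue^{-o(p)}\le V_N\le U.$$
Lemma 5 and (4) complete the proof. ∎

### 2.3 Typical admissible decision

The same estimates locate almost all of the volume.

**Theorem 3.** Let $\delta$ be uniformly distributed on $\mathcal A_N$. For $s\in(0,1)$ and $\varepsilon>0$ there is $c>0$ such that, for all large $N$,
$$\mathbf P\Big(\Big|\frac1{\sqrt N}\log\frac{\delta_{\lfloor sN\rfloor}}{1-\delta_{\lfloor sN\rfloor}}-\varphi(s)\Big|>\varepsilon\Big)\le e^{-cN^{3/2}}.$$

*Proof.* Delete at most three final coordinates, so that the sample size becomes $2p-2$ with $p$ even. This preserves admissibility, and the volume of the exceptional set is at most that of its projection.

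Consider a sequence of decisions with $X-\log\chi=o(p^{3/2})$. Lemma 6(ii) applies to it. If $t_p\ge c\sqrt N$ along a subsequence, then $t_k\ge c\sqrt N/2$ for a positive proportion of the $k<p$. This contradicts $\log\chi=o(p^{3/2})$. The case $t_p\le-c\sqrt N$ is symmetric. Hence $t_p=o(\sqrt N)$, and $t_k/\sqrt N\to\varphi(s)$ when $k/N\to s$.

It follows that, for some $c>0$ and all large $N$, the projected exceptional set lies in $\{X-\log\chi\ge cp^{3/2}\}$, up to a null set. There $\chi\le e^{X-cp^{3/2}}$. By Lemma 6(i), its volume is at most
$$\exp\{-\Lambda-cp^{3/2}+O(p\log p)\}.$$
Divide by $V_N=e^{-\Lambda+O(p)}$. ∎

**Corollary 4.** Let $\delta$ be uniformly distributed on $\mathcal A_N$. Fix $\theta\in(0,1)$ and put $\bar\theta=\min(\theta,1-\theta)$. Then, in probability,
$$\frac{R_\delta(\theta)}{\sqrt N}\longrightarrow\frac\pi{\sqrt3}\,\bar\theta\,\big(1-\sqrt{2\bar\theta}\big).$$

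*Proof.* By (1), $R_\delta(\theta)+S(\theta)$ is the binomial expectation of
$$\theta\log(1+e^{-t_{x+1}})+(1-\theta)\log(1+e^{t_{x+1}}).$$
The part of the cube where $\max_k|t_k|>N^2$ has volume at most $2ne^{-N^2}=o(V_N)$. Outside it, the values of $x$ with $|x/N-\theta|>\varepsilon$ contribute $o(1)$, since their total probability is exponentially small.

For the other $x$, Theorem 3 and monotonicity place $t_{x+1}/\sqrt N$ between $\varphi(\theta-\varepsilon)-\varepsilon$ and $\varphi(\theta+\varepsilon)+\varepsilon$, with probability tending to one. Let $\varepsilon\to0$. ∎

The limit in Corollary 4 is largest at $\theta=2/9$ and $\theta=7/9$, where it equals $2\pi/(27\sqrt3)$. By contrast, (1) shows that a uniform point of the whole cube has expected risk $1-S(\theta)$ for every $N$. The minimax risk is asymptotic to $1/(2N)$ (Braess and Sauer, 2004). Admissibility thus excludes almost every decision, yet most of the remaining volume consists of overconfident decisions. At each fixed $\theta\notin\{0,1/2,1\}$, they predict far worse than a decision drawn blindly from the cube.
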